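\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\def\vol{\operatorname{vol}}
\def\conv{\operatorname{conv}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large \bf An Optimal Version of the Conditional Gradient}

\vspace{5pt}

{\Large \bf Method for Pseudo-Convex Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Konnov proved that a conditional gradient method without line-search and with
inexact direction finding converges for smooth pseudo-convex problems. His
theorem gives no rate. Under the same assumptions, we present a version with
the same two features that attains accuracy $\varepsilon$ in $\mathbb{R}^{n}$
after $O(n\ln(n/\varepsilon))$ gradient evaluations and
$O(n^{2}\ln(n/\varepsilon))$ linear subproblems. For
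$\varepsilon\leq(20n)^{-6}$, we prove that no method that keeps its points
feasible, even a randomized one, can improve either order. Nearly $n^{2}$
linear subproblems are necessary already for a fixed accuracy.
\end{abstract}

%1111111111111111111111111111111111111111111111111111111111111111111111111

\section{Introduction} \label{sc:1}

Given a convex compact set $D\subset\mathbb{R}^{n}$ and a smooth function $f$,
we consider the problem
\begin{equation} \label{eq:1.1}
 \min_{x \in D} \to f(x),
\end{equation}
with solution set $D^{*}$ and optimal value $f^{*}$. A point $x\in D$ with
$f(x)-f^{*}\leq\varepsilon$ is called an $\varepsilon$-solution. In many
applications it is hard to project onto $D$, but easy to solve the linear
subproblem
\begin{equation} \label{eq:1.2}
 \min_{y \in D} \to \langle c,y \rangle .
\end{equation}
The conditional gradient method \cite{FW56,LP66} solves (\ref{eq:1.2}) with
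$c$ equal to the current gradient and moves towards the point obtained. We
refer to one solution of (\ref{eq:1.2}) as a {\em call}, and to one
calculation of the pair $f(x)$, $f'(x)$ as an {\em evaluation}.

Konnov \cite{Kon18} removed the line-search from this method and replaced most
exact calls with a threshold test. His main convergence theorem needs only
continuity of the gradient. It asserts that limit points are stationary, and
that they are solutions if $f$ is pseudo-convex. The only complexity estimate
in \cite{Kon18}, of order $1/\varepsilon$, is for convex functions with
Lipschitz gradient.

The convex case has been studied in detail. There are versions that skip
gradient evaluations \cite{LZ16,OS21}, use threshold calls \cite{BPZ17}, attain
the optimal number of calls for H\"older gradients \cite{Zha26}, or depend
logarithmically on the accuracy in a fixed dimension \cite{Log26}. Their
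estimates rest on affine minorants of $f$, which the gradients of a
pseudo-convex function do not provide. Rates for the goal function values in
conditional gradient methods are also known for quasar-convex functions
\cite{Mar25}, and for certain quasi-convex functions on strongly convex sets
\cite{RWM18}. Normalized gradient methods \cite{Kiw01,HLS15,Nes23} cover
quasi-convex functions, but they need projections.

Cutting plane methods \cite{Lev65,New65,NY83} need only $O(n\ln(1/\varepsilon))$
cuts, but they require a separation procedure for $D$. It can be simulated by
calls \cite{GLS88}. If $D$ lies between two known balls, one separation costs
$n$ calls times logarithmic factors \cite{LSV18}. This route leads to $n^{2}$
times a product of logarithms that involve the accuracy and the radii of the
balls. It leaves open whether the factor $n^{2}$ is necessary. The lower
estimates in \cite{Cla10,Jag13,Lan13,Zha26}, as well as the one for online
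problems in \cite{Sin26}, take the dimension at least proportional to the
number of calls, so they yield no more than order $n$ calls.

In this paper, we determine the complexity of problem (\ref{eq:1.1}) under the
assumptions of Konnov's theorem. First, we describe a method that has all the
convergence properties stated in that theorem and uses no line-search and no
constants of the problem. In the pseudo-convex case it converges linearly, and
it needs $O(n\ln(n/\varepsilon))$ evaluations and $O(n^{2}\ln(n/\varepsilon))$
calls whatever the shape of $D$. The single logarithm comes from reusing the
answers of all the previous calls. Afterwards, we prove that every method that
keeps its points feasible needs order $n^{2}\ln(1/\varepsilon)$ calls if
$\varepsilon\leq(20n)^{-6}$, and order $n^{2}/\ln n$ calls if
$\varepsilon=10^{-4}$. This is so even for randomized methods and Lipschitz
gradients. In particular, the dimension-free estimate of \cite{Kon18} cannot be
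extended to functions that are pseudo-convex on $D$.

The order of the number of evaluations is the classical one for cutting plane
methods. To our knowledge, both the upper and the lower estimates for the
number of calls are new. All our estimates count calls and evaluations only.
The method computes centroids of auxiliary sets, so its arithmetic cost is much
higher than that of the methods in \cite{Kon18}.

%2222222222222222222222222222222222222222222222222222222222222222222222222

\section{Basic assumptions and auxiliary properties}\label{sc:2}

We keep the assumptions of \cite{Kon18}.

\medskip
{\bf (H)} {\em The set $D\subset\mathbb{R}^{n}$ is nonempty, convex, and
compact, and the function $f:\mathbb{R}^{n}\to\mathbb{R}$ is continuously
differentiable on $D$.}
\medskip

For $x\in D$, let $Z(x)$ be the solution set of (\ref{eq:1.2}) with $c=f'(x)$,
and let
$$
\mu(x)=\max_{y\in D}\langle f'(x),x-y\rangle .
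$$
The function $\mu$ is continuous and non-negative on $D$. Its zeros form the
set $D^{0}$ of {\em stationary points}. The function $f$ is {\em
pseudo-convex} on a convex set $U$ if
$$
x,y\in U,\quad \langle f'(x),y-x\rangle\geq0 \quad\Longrightarrow\quad
f(y)\geq f(x).
$$
We always have $D^{*}\subseteq D^{0}$, with equality if $f$ is pseudo-convex on
$D$.

The combined method (CGMIS) of \cite{Kon18} works in stages with tolerances
$\delta_{p}\to0$. At stage $p$ it moves from $x$ towards any $v\in D$ with
$\langle f'(x),x-v\rangle\geq\delta_{p}$. A failed descent test only reduces
the subsequent step-sizes. The stage ends when no such $v$ exists. The result
that we intend to strengthen is the following.

\begin{proposition}\label{pro:2.1} \cite[Section 5]{Kon18}
Under {\bf (H)}, method (CGMIS) has these properties.

(i) Every stage is finite.

(ii) The last points of the stages have all their limit points in $D^{0}$.

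(iii) If $f$ is pseudo-convex, these limit points lie in $D^{*}$, and the
values of $f$ at the last points of the stages tend to $f^{*}$.
\end{proposition}

We will need three facts about a convex body $K\subset\mathbb{R}^{n}$, that is,
a convex compact set with nonempty interior. Its centroid $z$ and covariance
matrix $S$ are the mean and the covariance matrix of a point $y$ distributed
uniformly on $K$. The matrix $S$ is positive definite.

\begin{lemma}\label{lm:2.1}
(i) \cite{Gru60} Every closed half-space containing $z$ contains at least the
fraction $1/e$ of the volume of $K$.

(ii) \cite[Section 5]{LV07} For $c\neq0$, the random variable
$\langle c,y-z\rangle/\langle Sc,c\rangle^{1/2}$ has a log-concave density,
and this density does not exceed $1$.

(iii) \cite{RS57} $\vol(K-K)\leq\binom{2n}{n}\vol K\leq4^{n}\vol K$.
\end{lemma}

Next, we enclose $D$ in a box by means of $2n$ calls, using the construction of
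Betke and Henk \cite{BH93}.

\medskip
\noindent{\bf Procedure (B).} For $i=1,\dots,n$, choose $c^{i}\neq0$
orthogonal to $d^{1},\dots,d^{i-1}$. Find a minimizer $a^{i}$ and a maximizer
$b^{i}$ of $\langle c^{i},\cdot\rangle$ on $D$. If
$\langle c^{i},b^{i}-a^{i}\rangle>0$, include $i$ in the index set $I$ and set
$d^{i}=b^{i}-a^{i}$. Otherwise set $d^{i}=c^{i}$.
\medskip

\begin{lemma}\label{lm:2.2}
Let $n'=|I|$. If $n'=0$, then $D$ is a single point. Otherwise the mapping
$$
A(y)=\left(\langle c^{i},y-a^{i}\rangle/\langle c^{i},d^{i}\rangle\right)_{i\in I}
$$
is a bijection of the affine hull of $D$ onto $\mathbb{R}^{n'}$, and
$$
A(D)\subseteq[0,1]^{n'},\qquad \vol A(D)\geq(2n')^{-n'}.
$$
\end{lemma}
{\bf Proof.} The matrix $(\langle c^{i},d^{j}\rangle)$ is triangular with
positive diagonal, so the vectors $c^{i}$ form a basis. The functions
$\langle c^{i},\cdot\rangle$, $i\notin I$, are constant on the affine hull of
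$D$. This proves the first assertion and the injectivity of $A$ on this hull.
The linear part of $A$ sends the vectors $d^{j}\in D-D$, $j\in I$, to the
columns of a triangular matrix with unit diagonal. Hence $A$ maps the hull onto
$\mathbb{R}^{n'}$. Also, $A(D)-A(D)$ contains the convex hull of these columns
and their negatives, which has volume $2^{n'}/n'!$. Lemma \ref{lm:2.1} (iii)
gives $\vol A(D)\geq2^{-n'}/n'!\geq(2n')^{-n'}$. The inclusion in the cube
follows from the choice of $a^{i}$ and $b^{i}$. \QED

%3333333333333333333333333333333333333333333333333333333333333333333333333

\section{An inexact method with centroid corrections} \label{sc:3}

We restrict $f$ to the affine hull of $D$ and use the coordinates of Lemma
\ref{lm:2.2}. This does not affect {\bf (H)}, pseudo-convexity on $D$, the
function $\mu$, or the number
$$
G=\max\{\langle f'(x),y-y'\rangle \ | \ x,y,y'\in D\}<\infty .
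$$
A call in the new coordinates is a call in the old ones. All the estimates
below increase with the dimension, so we write $n$ instead of $n'$ and suppose
in this section that
\begin{equation}\label{eq:3.1}
D\subseteq K_{1}=[0,1]^{n},\qquad \vol D\geq(2n)^{-n}.
\end{equation}

Stage $p$ of the method works with a convex body $K_{p}\subseteq K_{1}$ having
centroid $z^{p}$ and covariance matrix $S_{p}$. It either finds a feasible
point near $z^{p}$ or separates $z^{p}$ from $D$. For a nonempty finite set
$V\subseteq D$ we define
\begin{equation}\label{eq:3.2}
Q_{p}(V)=\left\{c\in\mathbb{R}^{n} \ | \
\langle S_{p}c,c\rangle+2\langle c,z^{p}-v\rangle\leq0.01
\quad\forall v\in V\right\}.
\end{equation}
This intersection of ellipsoids is a convex body with $0$ in its interior.

\medskip
\noindent{\bf Method (CGMC).}\\
{\em Initialization:} Take $x^{0}\in D$ and apply Procedure (B) to obtain
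(\ref{eq:3.1}). Set $V=\{x^{0}\}$, $p=1$, and $\tau_{l}=1$ for all integers
$l$.

{\em Step 1:} Let $c$ be the centroid of $Q_{p}(V)$ and $w=z^{p}+S_{p}c$. If
$\langle S_{p}c,c\rangle>0.01$, go to Step 2. Otherwise calculate $f'(w)$ and
stop at $w$ if $f'(w)=0$. If $f'(w)\neq0$, set
\begin{equation}\label{eq:3.3}
K_{p+1}=\{y\in K_{p} \ | \ \langle f'(w),y-w\rangle\leq0\}
\end{equation}
and go to Step 3.

{\em Step 2:} Look for any point $v\in D$ with
\begin{equation}\label{eq:3.4}
\langle c,w-v\rangle\geq\langle S_{p}c,c\rangle .
\end{equation}
If there is one, add it to $V$ and return to Step 1. Otherwise set
\begin{equation}\label{eq:3.5}
K_{p+1}=\{y\in K_{p} \ | \ \langle c,z^{p}-y\rangle\leq0\}.
\end{equation}

{\em Step 3:} Set $w^{p}=w$ and $x=x^{p-1}$, and find $y\in Z(x)$. If
$\mu(x)=0$, stop at $x$. Otherwise take the integer $l$ with
$2^{-l}<\mu(x)\leq2^{1-l}$ and set $\tilde x^{p}=x+\tau_{l}(y-x)$. Halve
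$\tau_{l}$ if the inequality
\begin{equation}\label{eq:3.6}
f(\tilde x^{p})\leq f(x)-\tau_{l}\mu(x)/2
\end{equation}
fails. Let $x^{p}$ be a point with the least value of $f$ among $x^{p-1}$,
$\tilde x^{p}$, $w^{p}$. Keep $V$, increase $p$ by one, and go to Step 1.
{\em (Restart)}
\medskip

The vector $c=S_{p}^{-1}(w-z^{p})$ is the gradient at $w$ of the function
$\langle S_{p}^{-1}(\cdot-z^{p}),\cdot-z^{p}\rangle/2$. Thus (\ref{eq:3.4}) is
a threshold test of the type used in \cite{Kon18,BPZ17}. As in \cite{LZ16}, the
inner iterations deal with an auxiliary quadratic function and need no new
gradients of $f$. Only two calls per stage may have to be exact. The cuts are
those of the center of gravity method \cite{Lev65,New65}, with an inexact
center as in \cite{BV04}. Step 3 adapts the step-size rule of \cite{Kon18} by
keeping a separate step-size for each range of the gap.

If the method stops, it does so at a stationary point, which is a solution in
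the pseudo-convex case. We therefore suppose that it does not stop.

We begin with feasibility. In the metric given by $S_{p}$, the next lemma is
the elementary fact that the centroid of an intersection of balls lies in the
convex hull of their centers.

\begin{lemma}\label{lm:3.1}
The point $w$ in Step 1 belongs to $\conv V\subseteq D$.
\end{lemma}
{\bf Proof.} Let
$\varphi(c')=\langle S_{p}c',c'\rangle+2\max_{v\in V}\langle c',z^{p}-v\rangle$.
The function $\max\{0.01-\varphi,0\}$ is Lipschitz continuous and vanishes
outside the compact set $Q_{p}(V)$. Hence the integral of its gradient over
$\mathbb{R}^{n}$ is zero. At almost every $c'\in Q_{p}(V)$ this gradient equals
$-2(S_{p}c'+z^{p}-v(c'))$, where $v(c')\in V$ attains the maximum. Averaging
over $Q_{p}(V)$ shows that $z^{p}+S_{p}c$ is the mean value of $v(c')$. \QED

The next lemma shows that a restart preserves most of the information collected
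in $V$.

\begin{lemma}\label{lm:3.2}
For each completed stage $p$ and each nonempty finite $V\subseteq D$,
\begin{equation}\label{eq:3.7}
\tfrac14\vol K_{p}\leq\vol K_{p+1}\leq\tfrac34\vol K_{p}
\end{equation}
and
\begin{equation}\label{eq:3.8}
10^{-5}Q_{p+1}(V)\subseteq Q_{p}(V).
\end{equation}
\end{lemma}
{\bf Proof.} Let $g\neq0$ be the normal of the cutting hyperplane. In case
(\ref{eq:3.5}) the hyperplane contains $z^{p}$. In case (\ref{eq:3.3}) it
contains $w$, and
$$
|\langle g,w-z^{p}\rangle|=|\langle g,S_{p}c\rangle|
\leq0.1\langle S_{p}g,g\rangle^{1/2}.
$$
By Lemma \ref{lm:2.1} (i) and (ii), each side of the hyperplane contains at
least the fraction $1/e-0.1>1/4$ of the volume of $K_{p}$. This gives
(\ref{eq:3.7}).

Take any nonzero $c'\in Q_{p+1}(V)$ and set $s=\langle S_{p}c',c'\rangle^{1/2}$.
By (\ref{eq:3.7}), the uniform density on $K_{p+1}$ is at most four times that
on $K_{p}$. Let $y$ be uniform on $K_{p+1}$. Then
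$$
\langle c',z^{p+1}-z^{p}\rangle^{2}
\leq\mathbb{E}\langle c',y-z^{p}\rangle^{2}\leq4s^{2}.
$$
Also, the density of $\langle c',y\rangle/s$ is at most $4$ by Lemma
\ref{lm:2.1} (ii). Among such densities, the uniform one on an interval of
length $1/4$ has the least variance. Hence
$\langle S_{p+1}c',c'\rangle\geq s^{2}/192$. For every $v\in V$ we now obtain
$$
2\langle c',z^{p}-v\rangle\leq2\langle c',z^{p+1}-v\rangle+4s
\leq0.01-s^{2}/192+4s .
$$
For $\lambda=10^{-5}$ it follows that
$$
\lambda^{2}s^{2}+2\lambda\langle c',z^{p}-v\rangle
\leq\lambda(0.01+4s-s^{2}/200)\leq801\lambda<0.01 .
$$
Therefore $\lambda c'\in Q_{p}(V)$. \QED

We can now count the inner iterations of all the stages together.

\begin{proposition}\label{pro:3.1}
Under {\bf (H)}, at most $26np+3n\ln n$ points are added to $V$ during the
first $p$ stages. In particular, every stage is finite.
\end{proposition}
{\bf Proof.} We follow the volume of the current set (\ref{eq:3.2}).

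At the start, $S_{1}$ is the identity matrix divided by $12$, and
$\|z^{1}-x^{0}\|\leq\sqrt n/2$. Each $c'\in Q_{1}(\{x^{0}\})$ thus satisfies
$\|c'\|^{2}/12-\sqrt n\|c'\|\leq0.01$, so $\|c'\|\leq13\sqrt n$.

On the other hand, let $\|c'\|\leq1/(300\sqrt n)$. Then
$\langle c',\cdot\rangle$ varies by at most $1/300$ on the cube $K_{1}$, which
contains $K_{p}$ and $V$. Hence
$$
\langle S_{p}c',c'\rangle+2\langle c',z^{p}-v\rangle
\leq300^{-2}+2/300<0.01\quad\forall v\in V.
$$
So the current set always contains a ball of radius $1/(300\sqrt n)$.

Condition (\ref{eq:3.4}) is equivalent to $\langle c,z^{p}-v\rangle\geq0$, and
in Step 2 we have $\langle S_{p}c,c\rangle>0.01$. Therefore the convex compact
set $Q_{p}(V\cup\{v\})\subseteq Q_{p}(V)$ does not contain the centroid $c$ of
$Q_{p}(V)$. By separation and Lemma \ref{lm:2.1} (i), adding $v$ multiplies the
volume by at most $1-1/e$. By (\ref{eq:3.8}), a restart multiplies it by at
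most $10^{5n}$.

If $J$ points have been added by some moment of stage $p$, these estimates give
$$
1\leq(3900n)^{n}\,10^{5n(p-1)}(1-1/e)^{J}.
$$
Since $-\ln(1-1/e)>0.45$ and $\ln3900<\ln10^{5}<11.6$, we obtain
$J\leq(11.6np+n\ln n)/0.45\leq26np+3n\ln n$. \QED

The following theorem is the announced strengthening of Proposition
\ref{pro:2.1}.

\begin{theorem}\label{thm:3.1}
Under {\bf (H)}, method (CGMC) has these properties.

(i) Every stage is finite. The initialization and the first $p$ stages use at
most $30np+3n\ln n$ calls and $2p+1$ evaluations, all at points of $D$.

(ii) $\mu(x^{p})\to0$, and all the limit points of $\{x^{p}\}$ lie in $D^{0}$.

(iii) If $f$ is pseudo-convex on $D$, these limit points lie in $D^{*}$ and
\begin{equation}\label{eq:3.9}
f(x^{p})-f^{*}\leq2nG\,(3/4)^{p/n},\qquad p=1,2,\dots
\end{equation}
For each $\varepsilon\in(0,G]$, the method finds an $\varepsilon$-solution
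within
\begin{equation}\label{eq:3.10}
12n\ln(2nG/\varepsilon)\ \mbox{evaluations}\quad\mbox{and}\quad
153n^{2}\ln(2nG/\varepsilon)\ \mbox{calls}.
\end{equation}
\end{theorem}
{\bf Proof.} Apart from the calls counted in Proposition \ref{pro:3.1}, there
are $2n$ initial calls and at most two calls per stage, and $2n+2p\leq4np$.
Evaluations are needed only at $x^{0}$, $w^{i}$, and $\tilde x^{i}$. These
points are feasible by Lemma \ref{lm:3.1} and the convexity of $D$. This proves
(i).

Fix an integer $l$. Since $f'$ is uniformly continuous on $D$, there is
$\bar\tau\in(0,1]$ such that
$$
f(x+\tau(y-x))\leq f(x)+\tau\langle f'(x),y-x\rangle+\tau2^{-l-1}
$$
for all $x,y\in D$ and $\tau\in[0,\bar\tau]$. So (\ref{eq:3.6}) holds at a
stage with index $l$ whenever $\tau_{l}\leq\bar\tau$. Hence $\tau_{l}$ is
halved finitely many times and stays above $\bar\tau/2$. Every other stage with
index $l$ gives $f(x^{p})\leq f(x^{p-1})-\bar\tau2^{-l-2}$. The sequence
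$\{f(x^{p})\}$ is non-increasing and bounded below, so each index $l$ occurs
finitely often. Since $\mu$ is bounded on $D$, this means that
$\mu(x^{p})\to0$. The continuity of $\mu$ now gives (ii).

Let $f$ be pseudo-convex on $D$. Then $D^{0}=D^{*}$. Fix $x^{*}\in D^{*}$ and
set $\Delta=f(x^{p})-f^{*}\leq G$. We may suppose that $\Delta>0$. Take
$\theta\in(0,\Delta/G)$ and let $D_{\theta}=x^{*}+\theta(D-x^{*})\subseteq D$.
For $y\in D_{\theta}$ and $1\leq i\leq p$, the mean value theorem gives
$$
f(y)\leq f^{*}+\theta G<f(x^{p})\leq f(w^{i}),
$$
so $\langle f'(w^{i}),y-w^{i}\rangle<0$. Thus the cuts (\ref{eq:3.3}) of the
first $p$ stages remove no point of $D_{\theta}$. A cut (\ref{eq:3.5}) is made
only if (\ref{eq:3.4}) has no solution, so it removes no point of $D$. Hence
$D_{\theta}\subseteq K_{p+1}$, and (\ref{eq:3.1}) and (\ref{eq:3.7}) yield
$$
\theta^{n}(2n)^{-n}\leq\vol D_{\theta}\leq(3/4)^{p}.
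$$
Letting $\theta\to\Delta/G$, we obtain (\ref{eq:3.9}). Its right-hand side is
at most $\varepsilon$ for
$p=\lceil3.5n\ln(2nG/\varepsilon)\rceil\leq5n\ln(2nG/\varepsilon)$. Together
with (i), this gives (\ref{eq:3.10}). \QED

Note that the method uses neither $G$ nor $\varepsilon$, and that
(\ref{eq:3.10}) involves no modulus of continuity of $f'$ and no ball contained
in $D$.

%4444444444444444444444444444444444444444444444444444444444444444444444444

\section{Feasible methods and a family of test functions} \label{sc:4}

We will prove the lower estimates on a narrower class of problems. Let
$\mathcal{P}_{n}$ consist of the pairs $(D,f)$ in $\mathbb{R}^{n}$ such that
{\bf (H)} holds, $f$ is pseudo-convex on $D$, and
\begin{equation}\label{eq:4.1}
\rho\|f'(x)\|\leq1,\qquad \rho^{2}\|f'(x)-f'(y)\|\leq\|x-y\|
\qquad\forall x,y\in D,
\end{equation}
where $\rho$ is the diameter of $D$. On this class $G\leq1$.

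A method receives $n$, $\varepsilon$, and a point $x^{0}\in D$. It makes
finitely many calls, with arbitrary vectors $c$, and finitely many evaluations,
and then returns a point. Each call yields some exact solution of
(\ref{eq:1.2}). Other computations are free and may be random. We say that the
method is {\em feasible} if its evaluation points and its output lie in $D$ for
every problem in $\mathcal{P}_{n}$, all valid answers to the calls, and all
outcomes of its random choices. Method (CGMC) and the methods of \cite{Kon18},
stopped after finitely many steps, are feasible.

At any moment, the {\em known points} are $x^{0}$ and the answers to the calls
made so far. The next observation is made in \cite{Sin26} for online problems.

\begin{lemma}\label{lm:4.1}
Each evaluation point of a feasible method, as well as its output, lies in the
convex hull of the points known at that moment.
\end{lemma}
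{\bf Proof.} Fix the random choices, consider the first violation, and let $P$
be the convex hull at that moment. Then $(P,f)\in\mathcal{P}_{n}$, and all the
previous answers are valid for this problem too. With these answers the method
selects the same point outside $P$, which contradicts its feasibility. \QED

We now build pseudo-convex functions that reveal a list of affine inequalities
in a prescribed order. Ordered affine pieces and local smoothing of their
maximum are standard tools; see \cite{NY83,GN15}. Pseudo-convexity allows us to
give the pieces rapidly decreasing weights and still keep a deep minimum.

Consider a finite family of data sets. Each of them consists of a convex
compact set $D$, a convex set $U\supseteq D$, a point $x^{*}\in D$, affine
functions
$$
h_{0,1},\dots,h_{0,m}\ \ (\mbox{level } 0),\qquad
h_{a}\ \ (\mbox{level } a),\quad a=1,\dots,M,
$$
and a convex quadratic or affine function $q$. The numbers $m$, $M$, and a
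number $\alpha>0$ are common to the family. We write $t_{+}=\max\{t,0\}$ and
impose two conditions.

\medskip
{\bf (C1)} {\em $q(x^{*})=0$ and $q\geq0$ on $U$. If $x\in U$ and $q(x)\leq1$,
then all the functions $h_{0,i}$ and $h_{a}$ are non-positive at $x$.}

{\bf (C2)} {\em The function $2\alpha(1-q)_{+}^{2}$ satisfies (\ref{eq:4.1}).}
\medskip

We say that $x$ {\em passes level} $a$ if all the affine functions of levels
$0,\dots,a$ are less than $1/8$ at $x$.

\begin{lemma}\label{lm:4.2}
Under {\bf (C1)} and {\bf (C2)}, one can assign to each data set a function $f$
with the following properties.

(i) $(D,f)\in\mathcal{P}_{n}$, and $f$ is pseudo-convex on $U$.

(ii) If $x\in D$ does not pass level $a$, then $f(x)$ and $f'(x)$ are
determined by $x$ and the affine functions of levels $0,\dots,a$.

(iii) Every $\alpha$-solution passes level $M$.
\end{lemma}
{\bf Proof.} Let $\Gamma\geq1$ be an upper bound for all $h_{0,i}$, $h_{a}$, and
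$1+q$ on $D$, common to the family. Set $\kappa=1/(16\Gamma)$ and
$\zeta=\kappa^{M+1}$. For $t\in\mathbb{R}^{m+M+1}$ define
$$
\Psi(t)=\max\Big\{\langle\pi,t\rangle+\tfrac{\zeta}{2}(1-\|\pi\|^{2}) \ \Big| \
\pi\geq0,\ \textstyle\sum_{i}\pi_{i}=1\Big\}.
$$
This function is convex and non-decreasing in each argument, and
$\Psi(t)\geq\max_{i}t_{i}$. Its gradient is the unique maximizer $\pi(t)$. This
maximizer is the projection of $t/\zeta$ onto the simplex, so it is Lipschitz
continuous and has the form $\pi_{i}(t)=(t_{i}-\lambda)_{+}/\zeta$. Since
$\pi_{i}(t)\leq1$ for all $i$, we have $\lambda\geq\max_{j}t_{j}-\zeta$.
Therefore
\begin{equation}\label{eq:4.2}
t_{i}\leq\max_{j}t_{j}-\zeta\quad\Longrightarrow\quad\pi_{i}(t)=0 .
\end{equation}
Deleting such components changes neither $\Psi(t)$ nor the remaining components
of $\pi(t)$. Now set
$$
F=\Psi\left(h_{0,1},\dots,h_{0,m},\kappa h_{1},\dots,\kappa^{M}h_{M},
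\zeta(1+q)\right),\qquad f=\gamma F-\alpha(1-q)_{+}^{2}.
$$
The function $F$ is convex, and its gradient is bounded and Lipschitz
continuous on $D$. We take one $\gamma>0$ for the whole family, so small that
$2\gamma F$ satisfies (\ref{eq:4.1}). Then $f$ satisfies (\ref{eq:4.1}) by {\bf
(C2)}.

Let $x\in U$. If $q(x)\leq1$, then {\bf (C1)} and (\ref{eq:4.2}) give
$F(x)=\zeta(1+q(x))$. If $q(x)>1$, then $F(x)>2\zeta$. Hence on $U$ we have
$$
f=\Phi\circ F,\qquad \Phi(t)=\gamma t-\alpha(2-t/\zeta)_{+}^{2},\qquad
\Phi'\geq\gamma>0 .
$$
For $x,y\in U$, differentiation along the segment gives
$\langle f'(x),y-x\rangle=\Phi'(F(x))\langle F'(x),y-x\rangle$. If this number
is non-negative, then $F(y)\geq F(x)$ and so $f(y)\geq f(x)$. This proves (i).

Suppose that $x\in D$ does not pass level $a$. Then $q(x)>1$ by {\bf (C1)}, so
$f=\gamma F$ near $x$. One of the arguments of $\Psi$ of levels $0,\dots,a$ is
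at least $\kappa^{a}/8$. All the later arguments are at most
$\kappa^{a+1}\Gamma=\kappa^{a}/16\leq\kappa^{a}/8-\zeta$. They can be deleted
by (\ref{eq:4.2}), which proves (ii). At such a point we also have
$f(x)=\gamma F(x)>\gamma\zeta=f(x^{*})+\alpha\geq f^{*}+\alpha$, which proves
(iii). \QED

In both applications, the point $x$ will have a group of coordinates
$b\in\mathbb{R}^{m}$ lying in the standard simplex, and
\begin{equation}\label{eq:4.3}
h_{0,i}(x)=7/8-mb_{i},\qquad h_{a}(x)=g_{a}(x)-1/8 .
\end{equation}
Here $g_{a}$ is an affine function that depends only on the first $a$ bits of a
string $\sigma\in\{0,1\}^{M}$. Thus $x$ passes level $a$ if and only if
\begin{equation}\label{eq:4.4}
b_{i}>3/(4m)\quad(i=1,\dots,m),\qquad g_{j}(x)<1/4\quad(j=1,\dots,a).
\end{equation}
A point near the center of a simplex is a combination of many vertices. This
fact underlies the lower estimates in \cite{Cla10,Jag13,Lan13}. We will force
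the method to collect these vertices again and again as it learns $\sigma$.

%5555555555555555555555555555555555555555555555555555555555555555555555555

\section{Lower complexity estimates} \label{sc:5}

We take $\sigma$ uniformly distributed and fix the random choices of the
method. It suffices to bound the probability of success over the random problem
for each such choice.

To follow what the method knows, we use a counter $\nu$, initially zero. At
each evaluation point $x$, and also at the output, we apply this rule:
\begin{quote}
while $\nu<M$ and $x$ passes level $\nu$, increase $\nu$ by one and disclose
$\sigma_{\nu}$.
\end{quote}
Each test uses only the bits already disclosed. By Lemma \ref{lm:4.2} (ii), the
disclosed bits then determine $f(x)$ and $f'(x)$, unless $x$ passes level $M$.
Hence, if the answers to the calls follow a rule independent of $\sigma$, the
undisclosed bits remain independent and uniform given the history. If some
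point passes level $M$, then for each $a=1,\dots,M$ there has been a moment at
which $\nu=a$ and the current point passed level $a$.

\begin{theorem}\label{thm:5.1}
Let $n\geq3$ and $0<\varepsilon\leq(20n)^{-6}$. Suppose that, on every problem
in $\mathcal{P}_{n}$, a feasible method makes at most $N$ evaluations and $T$
calls and returns an $\varepsilon$-solution with probability at least $1/2$.
Then
$$
N+1\geq\frac{n\ln(1/\varepsilon)}{600}\qquad\mbox{and}\qquad
T+1\geq\frac{n^{2}\ln(1/\varepsilon)}{5000}.
$$
\end{theorem}
{\bf Proof.} Set
$$
m=\lfloor n/3\rfloor,\qquad
k=\left\lfloor\frac{\ln(1/\varepsilon)}{2\ln1296}\right\rfloor,\qquad M=mk .
$$
Then $m\geq n/5$, $k\geq1$, and $k\geq\ln(1/\varepsilon)/29$. We denote the
first $3m$ coordinates of $x$ by $(\xi,\eta,b)$. The other coordinates will be
zero on $D$.

{\em The feasible set.} Split each string $s\in\{0,1\}^{M}$ into $m$
consecutive words of length $k$, and let
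$$
t_{j,l}(s)=\sum_{r=1}^{l}s_{(j-1)k+r}6^{-r}\in[0,1/5],\qquad
j=1,\dots,m,\quad l=1,\dots,k .
$$
Let $v(s,i)$ be the point with $\xi_{j}=t_{j,k}(s)$ and $\eta_{j}=\xi_{j}^{2}$
for all $j$, and with $b$ equal to the $i$-th unit vector. We call $i$ its {\em
type}. Let $D$ be the convex hull of all these points. Then
$\rho^{2}\leq m(5^{-2}+5^{-4})+2\leq3m$. We fix an order of the points
$v(s,i)$, take the first one as $x^{0}$, and answer each call by the first
minimizer. None of this depends on $\sigma$.

{\em The goal function.} Define the affine functions
$$
\psi_{j,l}(x)=\tfrac{25}{16}\,36^{l}
\left(\eta_{j}-2t_{j,l}(\sigma)\xi_{j}+t_{j,l}(\sigma)^{2}\right).
$$
At $v(s,i)$ the bracket equals $(t_{j,k}(s)-t_{j,l}(\sigma))^{2}$. If the
$j$-th words of $s$ and $\sigma$ agree in their first $l$ bits, then
$|t_{j,k}(s)-t_{j,l}(\sigma)|\leq6^{-l}/5$, and this difference is zero for
$l=k$. If they first differ at a position $r\leq l$, then
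$|t_{j,k}(s)-t_{j,l}(\sigma)|\geq6^{-r}-6^{-r}/5\geq(4/5)6^{-l}$. For
$a=(j-1)k+l$ set
$$
g_{a}=\psi_{j,l}+\sum_{j'<j}\psi_{j',k}.
$$
This function depends only on $\sigma_{1},\dots,\sigma_{a}$. Call the point
$v=v(s,i)$ {\em $a$-correct} if $s$ and $\sigma$ agree in their first $a$ bits.
We have shown that
\begin{equation}\label{eq:5.1}
0\leq g_{a}(v)\leq1/16\ \mbox{ if $v$ is $a$-correct},\qquad
g_{a}(v)\geq1\ \mbox{ otherwise}.
\end{equation}

Let $x^{*}=m^{-1}\sum_{i}v(\sigma,i)$. All the functions (\ref{eq:4.3}) are at
most $-1/16$ at $x^{*}$, and their gradients have norms at most $2m\,36^{k}$.
Hence {\bf (C1)} holds with
$$
U=\mathbb{R}^{n},\qquad q(x)=\|x-x^{*}\|^{2}/\delta^{2},\qquad
\delta=1/(32m\,36^{k}).
$$
The gradient of $(1-q)_{+}^{2}$ is bounded by $4/\delta$ and has Lipschitz
constant $8/\delta^{2}$. So {\bf (C2)} holds with
$$
\alpha=\delta^{2}/(48m)=1/(49152\,m^{3}\,1296^{k}).
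$$
Since $49152\,m^{3}\leq(20n)^{3}\leq\varepsilon^{-1/2}$ and
$1296^{k}\leq\varepsilon^{-1/2}$, we have $\alpha\geq\varepsilon$. Take $f$
from Lemma \ref{lm:4.2}. The method can succeed only if its output passes level
$M$.

{\em The number of calls.} Consider a moment at which $\nu=a\geq1$ and the
current point $x$ passes level $a$. By Lemma \ref{lm:4.1}, $x$ is a convex
combination of known points. By (\ref{eq:4.4}) and (\ref{eq:5.1}), the points
that are not $a$-correct have total weight less than $1/4$, whereas each type
has weight greater than $3/(4m)$. So fewer than $m/3$ types lack an $a$-correct
known point. Hence more than $2m/3$ known points are $a$-correct, and all of
them were obtained while $\nu\leq a$.

Number the known points by $j=0,\dots,T$ in the order of their appearance. Let
$\nu_{j}$ be the value of the counter when point $j$ is obtained. Let $X_{j}$
be the number of levels $a\in\{1,\dots,M\}$ such that $a\geq\nu_{j}$ and point
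$j$ is $a$-correct. We set $X_{j}=0$ if the method makes fewer than $j$ calls.
By the previous paragraph, success implies
$$
X_{0}+\dots+X_{T}\geq2mM/3 .
$$
Given the history up to its appearance, point $j$ is $a$-correct with
probability at most $2^{\nu_{j}-a}$ for $a\geq\nu_{j}$. Hence
$\mathbb{E}X_{j}\leq2$. By Markov's inequality, the probability of success is
at most $3(T+1)/(mM)$. Therefore $T+1\geq m^{2}k/6$.

{\em The number of evaluations.} Fix $\sigma_{1},\dots,\sigma_{a-1}$ and
consider the two functions $g_{a}$ corresponding to the two values of
$\sigma_{a}$. By (\ref{eq:5.1}), their sum is at least $1$ at every point
$v(s,i)$, and hence on $D$. So a point of $D$ passes level $a$ for at most one
value of $\sigma_{a}$. After each disclosure, the same point thus causes
another one with probability at most $1/2$. It follows that each evaluation
point, and the output, disclose at most two bits in expectation. Success
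requires all $M$ bits to be disclosed, so its probability is at most
$2(N+1)/M$. Therefore $N+1\geq mk/4$.

It remains to insert the lower bounds for $m$ and $k$. \QED

The proof uses one fixed polytope and functions that are pseudo-convex on all
of $\mathbb{R}^{n}$. So the estimates remain valid if pseudo-convexity is
required on the whole space. If it is required only on $D$, nearly $n^{2}$
calls are needed even for a fixed accuracy.

\begin{theorem}\label{thm:5.2}
There are absolute constants $n_{0}$ and $C>0$ with the following property. Let
$n\geq n_{0}$. Suppose that, on every problem in $\mathcal{P}_{n}$, a feasible
method makes at most $T$ calls and returns a $10^{-4}$-solution with
probability at least $1/2$. Then $T\geq Cn^{2}/\ln n$.
\end{theorem}
{\bf Proof.} Let $M=m=\lfloor n/3\rfloor$ and $r=\lceil128\ln m\rceil$. It
suffices to show that, for large $m$, the probability of success is less than
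$1/2$ whenever
\begin{equation}\label{eq:5.2}
T+1<\lfloor m/r\rfloor\,m/9 .
\end{equation}

{\em The problem.} We again use the coordinates $(\xi,\eta,b)$. Let $D_{0}$ be
the product of the cube $[0,1/\sqrt m]^{m}$, the ball $\|\eta\|\leq1/2$, and
the standard simplex. Choose $u$ uniformly in $\{\pm1/\sqrt m\}^{m}$ and
independently of $\sigma$. Set
$$
x^{*}=\left(\sigma/\sqrt m,\,u,\,(1/m,\dots,1/m)\right),\qquad
U=D=\conv(D_{0}\cup\{x^{*}\}),
$$
$$
g_{a}(x)=\sigma_{a}+(1-2\sigma_{a})\sqrt m\,\xi_{a},\qquad
q(x)=16(1-\langle u,\eta\rangle).
$$
On $D$ we have $g_{a}(x)=|\sqrt m\,\xi_{a}-\sigma_{a}|\leq1$. Every $x\in D$
has the form $(1-\lambda)x^{*}+\lambda x'$ with $x'\in D_{0}$ and
$\lambda\in[0,1]$, and then $q(x)\geq8\lambda$. If $q(x)\leq1$, then
$\lambda\leq1/8$, so $g_{a}(x)\leq1/8$ and $mb_{i}\geq7/8$ for all $a$ and $i$.
Thus the functions (\ref{eq:4.3}) satisfy {\bf (C1)}. Next, $\rho^{2}\leq6$,
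and on $D$ the gradient of $(1-q)_{+}^{2}$ is bounded by $32$ and has Lipschitz
constant $512$. So {\bf (C2)} holds with $\alpha=10^{-4}$. Take $f$ from Lemma
\ref{lm:4.2}.

Fix an extreme point $x^{0}$ of $D_{0}$, and fix a rule that answers each call
on $D_{0}$ by an extreme point. On $D$ we give the same answer, unless $x^{*}$
is strictly better, in which case we answer $x^{*}$.

{\em Reduction to $D_{0}$.} Run the method on the problem
$(D_{0},f)\in\mathcal{P}_{n}$, and interrupt it as soon as an evaluation point
or the output passes level $M$. By Lemma \ref{lm:4.2} (ii), this auxiliary run
does not depend on $u$. The $\xi$-part and the $b$-part of $x^{*}$ lie in the
cube and the simplex. Hence $x^{*}$ can be strictly better for a call whose
$\eta$-part is $c_{\eta}$ only if $\langle c_{\eta},u\rangle<-\|c_{\eta}\|/2$.
By Hoeffding's inequality this has probability at most $e^{-m/8}$. So, except
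with probability at most $Te^{-m/8}$, the run on $(D,f)$ agrees with the
auxiliary run until the latter ends. In that case success requires that level
$M$ be passed in the auxiliary run.

{\em The auxiliary run.} Take $\lfloor m/r\rfloor$ disjoint blocks of $r$
consecutive bit positions. Each known point has a string
$\sqrt m\,\xi\in\{0,1\}^{m}$ and a type, as before. Call the point {\em close}
on a block if its string differs from $\sigma$ in at most $3r/8$ positions of
the block. If the point is obtained before any bit of the block is disclosed,
Hoeffding's inequality shows that it is close with probability at most
$e^{-r/32}\leq m^{-4}$. By (\ref{eq:5.2}) there are at most $m^{2}$ known
points, and there are at most $m$ blocks. Hence, with probability at least
$1-1/m$, no point is close on a block that was entirely undisclosed when the
point was obtained.

Suppose that this event occurs and that level $M$ is passed. Fix a block with
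last position $a$. Consider a moment at which $\nu=a$ and the current point
passes level $a$, and write this point as a convex combination of known points.
By (\ref{eq:4.4}), the weighted mean number of wrong bits in the block is less
than $r/4$. So the points that are not close have total weight less than $2/3$.
Each type has weight greater than $3/(4m)$, so fewer than $8m/9$ types lack a
close point. Thus more than $m/9$ known points are close on the block. Each of
them was obtained while $\nu$ belonged to this block. Summing over the blocks
contradicts (\ref{eq:5.2}).

The probability of success is therefore at most $m^{2}e^{-m/8}+1/m$, which is
less than $1/2$ for large $m$. \QED

Let us compare these estimates with (\ref{eq:3.10}). If $n\geq3$ and
$\varepsilon\leq(20n)^{-6}$, then
$\ln(2n/\varepsilon)\leq(7/6)\ln(1/\varepsilon)$. Theorems \ref{thm:3.1} and
\ref{thm:5.1} then show that the complexity of the class $\mathcal{P}_{n}$ for
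feasible methods is
$$
\Theta\left(n\ln(1/\varepsilon)\right)\ \mbox{evaluations}\qquad\mbox{and}\qquad
\Theta\left(n^{2}\ln(1/\varepsilon)\right)\ \mbox{calls},
$$
and that (CGMC) attains both orders at once. Neither randomization nor
Lipschitz continuity of the gradient improves them. For large $n$ and
$(20n)^{-6}<\varepsilon\leq10^{-4}$, Theorems \ref{thm:3.1} and \ref{thm:5.2}
determine the number of calls up to a factor $O(\ln^{2}n)$. We do not know the
exact order in this range.

The lower estimates say nothing about methods that may evaluate $f$ at points
not known to be feasible. Also, exact centroids are hard to compute in general
\cite{Rad07}. It is natural to replace them by sample means, as in \cite{BV04},
but we have not analyzed or tested such an implementation.

%#########################################################################

\begin{thebibliography}{99}

\bibitem{FW56}
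M.~Frank and P.~Wolfe, {\em An algorithm for quadratic programming}, Nav. Res.
Logist. Quart., vol.~3 (1956), pp.95--110.

\bibitem{LP66}
E.S.~Levitin and B.T.~Polyak, {\em Constrained minimization methods}, USSR
Comput. Math. Math. Phys., vol.~6 (1966), pp.1--50.

\bibitem{Kon18}
I.V.~Konnov, {\em Simplified versions of the conditional gradient method},
arXiv preprint, January 2018.

\bibitem{LZ16}
G.~Lan and Y.~Zhou, {\em Conditional gradient sliding for convex optimization},
SIAM J. Optim., vol.~26 (2016), pp.1379--1409.

\bibitem{OS21}
Y.~Ouyang and T.~Squires, {\em Universal conditional gradient sliding for
convex optimization}, arXiv:2103.11026.

\bibitem{BPZ17}
G.~Braun, S.~Pokutta, and D.~Zink, {\em Lazifying conditional gradient
algorithms}, Proc. of the 34th International Conference on Machine Learning,
2017.

\bibitem{Zha26}
R.~Zhao, {\em On the optimal linear minimization oracle complexity of
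active-hull methods for minimizing convex H\"older smooth functions},
arXiv:2609.34101.

\bibitem{Log26}
{\em Logarithmic oracle complexity for convex minimization with linear
oracles}, arXiv:2612.41315.

\bibitem{Mar25}
D.~Mart\'{\i}nez-Rubio, {\em Smooth quasar-convex optimization with
constraints}, arXiv:2510.01943.

\bibitem{RWM18}
J.~Rector-Brooks, J.-K.~Wang, and B.~Mozafari, {\em Revisiting projection-free
optimization for strongly convex constraint sets}, arXiv:1811.05831.

\bibitem{Kiw01}
K.C.~Kiwiel, {\em Convergence and efficiency of subgradient methods for
quasiconvex minimization}, Math. Program., vol.~90 (2001), pp.1--25.

\bibitem{HLS15}
E.~Hazan, K.Y.~Levy, and S.~Shalev-Shwartz, {\em Beyond convexity: stochastic
quasi-convex optimization}, arXiv:1507.02030.

\bibitem{Nes23}
Yu.~Nesterov, {\em Primal subgradient methods with predefined stepsizes},
arXiv:2311.13838.

\bibitem{Lev65}
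A.Yu.~Levin, {\em On an algorithm for the minimization of convex functions},
Soviet Math. Dokl., vol.~6 (1965), pp.286--290.

\bibitem{New65}
D.J.~Newman, {\em Location of the maximum on unimodal surfaces}, J. ACM,
vol.~12 (1965), pp.395--398.

\bibitem{NY83}
A.S.~Nemirovsky and D.B.~Yudin, {\em Problem Complexity and Method Efficiency
in Optimization}, Wiley, New York, 1983.

\bibitem{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, {\em Geometric Algorithms and
Combinatorial Optimization}, Springer, Berlin, 1988.

\bibitem{LSV18}
Y.T.~Lee, A.~Sidford, and S.S.~Vempala, {\em Efficient convex optimization with
membership oracles}, Proc. of the 31st Conference on Learning Theory, 2018.

\bibitem{Cla10}
K.L.~Clarkson, {\em Coresets, sparse greedy approximation, and the Frank-Wolfe
algorithm}, ACM Trans. Algorithms, vol.~6 (2010), Art. No.~63.

\bibitem{Jag13}
M.~Jaggi, {\em Revisiting Frank-Wolfe: Projection-free sparse convex
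optimization}, Proc. of the 30th International Conference on Machine Learning,
2013, pp.427--435.

\bibitem{Lan13}
G.~Lan, {\em The complexity of large-scale convex programming under a linear
optimization oracle}, arXiv:1309.5550.

\bibitem{Sin26}
M.~Sinha, {\em Lower bounds for linear-oracle online learning},
arXiv:2609.38375.

\bibitem{Gru60}
B.~Gr\"unbaum, {\em Partitions of mass-distributions and of convex bodies by
hyperplanes}, Pacific J. Math., vol.~10 (1960), pp.1257--1261.

\bibitem{LV07}
L.~Lov\'asz and S.~Vempala, {\em The geometry of logconcave functions and
sampling algorithms}, Random Struct. Algorithms, vol.~30 (2007), pp.307--358.

\bibitem{RS57}
C.A.~Rogers and G.C.~Shephard, {\em The difference body of a convex body},
Arch. Math., vol.~8 (1957), pp.220--233.

\bibitem{BH93}
U.~Betke and M.~Henk, {\em Approximating the volume of convex bodies}, Discrete
Comput. Geom., vol.~10 (1993), pp.15--21.

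\bibitem{BV04}
D.~Bertsimas and S.~Vempala, {\em Solving convex programs by random walks},
J. ACM, vol.~51 (2004), pp.540--556.

\bibitem{GN15}
C.~Guzm\'an and A.~Nemirovski, {\em On lower complexity bounds for large-scale
smooth convex optimization}, J. Complexity, vol.~31 (2015), pp.1--14.

\bibitem{Rad07}
L.~Rademacher, {\em Approximating the centroid is hard}, Proc. of the 23rd
Annual Symposium on Computational Geometry, 2007, pp.302--305.

\end{thebibliography}
\end{document}
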